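# How Many Features Must Sensitivity Testing Flip?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity testing scores a feature by the accuracy that a trained model loses when the feature is flipped. For parity targets under the uniform distribution, any model that beats chance is known to give a correct ranking. We determine how far this guarantee extends. Call a model *$r$-blind* if flipping any set of at most $r$ features leaves its true accuracy exactly unchanged. We consider uniform inputs, any number of irrelevant features, and balanced targets that have at most $k$ relevant features and are correlation immune of order $d-1$. For $d$ and $r$ up to a small constant times $k$, the supremum of the correlation between such a target and an $r$-blind model is

$$\exp\Big(-\Theta\Big(\min\Big\{\frac{r^2(d+\ln k)}{k},\ r\sqrt{\frac dk}+\frac{r^2}{k}\Big\}\Big)\Big).$$

Thus single flips can miss every relevant feature at model error $O((d+\ln k)/k)$. At any fixed error rate in $(0,1/2)$, flipping $\Theta(\sqrt{k/d})$ features at once is necessary and sufficient to guarantee a nonzero score.

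## 1. Introduction

A common way to interpret a nonlinear classifier is to perturb its inputs and record the loss in accuracy. The paper *Recursive Feature Elimination by Sensitivity Testing* (Anonymous, n.d.) bases an elimination algorithm, RFEST, on flipping one binary feature at a time. It proves that for parity targets and uniform inputs, a weak learner is enough to rank all relevant features first. For other targets under that distribution, it requires model error below half the smallest influence of a relevant feature, which can be exponentially small. It leaves open how much this condition can be relaxed.

An accurate model may ignore a feature of small influence, so we cannot always recover every relevant feature. This paper asks for the least that a useful ranking must provide, which is that *some* relevant feature be distinguished from the irrelevant ones. We also allow the test to flip up to $r$ features together, and we keep track of correlation immunity, the property that motivated RFEST.

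For balanced targets and uniform inputs, we determine the model quality this task requires, with matching bounds in all three parameters. We first show that flips of up to $r$ features can simulate random noise of rate $r^2/k$, and we bound how stable the target can be under that noise. We then construct two families of blind models that attain the resulting bound. In the first, the model guesses near the decision boundary. In the second, the model is exactly right outside a small region, and its mistakes inside that region cancel the effect of every flip of at most $r$ features.

## 2. Background

### 2.1. Feature Ranking with Imperfect Models

Permutation importance is due to Breiman (2001), and Gregorutti et al. (2015) study it for groups of features. Fisher et al. (2019) examine its range over all well-performing models. It can mislead when dependent features force the model to extrapolate (Hooker et al., 2021). Our features are independent, so that difficulty does not arise.

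When arbitrarily many features may be randomized, a hybrid argument turns weak learning into detection of a relevant feature (Blum, 2003). Karakulev & Singh (2027) give sharp bounds on how prediction error affects Shapley importance, which also involves feature sets of all sizes. The local membership queries of Awasthi et al. (2013) limit the number of flips, but are answered by the target itself. We know of no earlier bounds relating model error to the number of flips for general targets.

### 2.2. Correlation Immunity and Noise Sensitivity

Throughout, $x$ is uniform on $\{-1,1\}^n$, and $x^T$ is $x$ with the features in $T$ flipped. Targets and models take values in $\{-1,1\}$. We write $\hat f(S)=E[f(x)\prod_{i\in S}x_i]$. The *weight* of a family of sets is the sum of $\hat f(S)^2$ over that family. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Let $\mathcal F(k,d)$ consist of the targets with at most $k$ relevant features and with $\hat f(S)=0$ for all $|S|<d$. Equivalently, these targets are balanced and correlation immune of order $d-1$ (Xiao & Massey, 1988). The case $d=1$ requires only balance. Without balance, a constant model already beats chance, as the RFEST paper observes.

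The noise sensitivity $NS_\nu(f)$ is $\Pr[f(x)\ne f(x^T)]$, where $T$ contains each feature independently with probability $\nu$. Kahn et al. (1988) showed that a balanced function of $k$ variables has a variable of influence $\Omega(\ln k/k)$. Together with the RFEST analysis, this gives the positive half of our result for $r=d=1$. For larger $r$ we need a quantitatively sharper form of Bourgain's (2002) noise sensitivity theorem. Our proof of it uses the random restriction scheme of Eldan et al. (2022), with a different estimate at the first Fourier level.

### 2.3. Low-Degree Polynomials

The scale $\sqrt k$ is familiar from approximate inclusion-exclusion (Linial & Nisan, 1990) and the approximate degree of OR (Nisan & Szegedy, 1994; Buhrman et al., 1999). Nadimpalli & Patel (2024) use such polynomials to estimate the mean of a function from its values on a Hamming ball. Our positive result applies the same principle to accuracies. The main additional work lies in the small-error regime and in finding Boolean targets and models that attain the bounds.

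## 3. Algorithms

### 3.1. Sensitivity Testing of Radius $r$

For a target $f$ and model $M$, define

$$\Gamma(T)=E[f(x)M(x^T)],\qquad R(T)=\tfrac12\big(\Gamma(\emptyset)-\Gamma(T)\big).$$

Then $R(T)$ is the true accuracy lost by flipping $T$, and $R(\{j\})$ is the population value of the score in the RFEST theorem. A model of error $\epsilon$ has *advantage* $\gamma=\Gamma(\emptyset)=1-2\epsilon$.

If $j$ is irrelevant, substituting $x^{\{j\}}$ for $x$ shows that $R(T)=R(T\setminus\{j\})$. This suggests the following ranking.

**Algorithm 1** Sensitivity testing of radius $r$

> **Input:** model $M$, radius $r$, a fresh labeled sample
> Estimate the accuracy $A(T)$ of $M$ with $T$ flipped, for all $|T|\le r$
> Give feature $j$ the score $\max_{T\ni j,\,|T|\le r}|A(T)-A(T\setminus\{j\})|$
> **Output:** the features in decreasing order of score

### 3.2. The Blindness Threshold

We call $M$ *$r$-blind* for $f$ if $R(T)=0$ for all $|T|\le r$. The joint law of two signs is determined by their means and correlation, so the pair $(f(x),M(x^T))$ then has the same law for all such $T$. The flips therefore leave AUC and every expected loss unchanged. Permutation importance also vanishes on every group of at most $r$ features, because resampling a group flips a random subset of it.

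Let $\gamma^*(k,d,r)$ be the supremum of the advantage of an $r$-blind model, over all $n$ and all $f\in\mathcal F(k,d)$. Put

$$\Phi=\min\Big\{\frac{r^2(d+\ln k)}{k},\ r\sqrt{\frac dk}+\frac{r^2}{k}\Big\}.$$

**Theorem 3.1.** *There are absolute constants $\beta,c,C>0$ such that, for all integers $1\le d,r\le\beta k$,*

$$e^{-C\Phi}\le\gamma^*(k,d,r)\le e^{-c\Phi}.$$

Above the threshold, a finite sample finds a relevant feature.

**Theorem 3.2.** *In the same parameter range, let $f\in\mathcal F(k,d)$, and let $M$ have advantage at least $e^{-c\Phi}+\zeta$ with $\zeta>0$. Given $O(r^3(k+1)^r\zeta^{-2}\ln(2n/\delta))$ independent uniform examples, Algorithm 1 ranks a relevant feature first with probability at least $1-\delta$.*

Both theorems are proved in the Supplementary Material. Table 1 lists special cases.

*Table 1. The infimum $\epsilon^*=(1-\gamma^*)/2$ of the error of an $r$-blind model, for $d,r\le\beta k$.*

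| Targets | Radius | Threshold |
|---|---|---|
| any $d$ | $r=1$ | $\epsilon^*\asymp(d+\ln k)/k$ |
| $d=1$ | $r\le\sqrt k/\ln k$ | $\epsilon^*\asymp r^2\ln k/k$ |
| $d=1$ | $\sqrt k/\ln k\le r\le\sqrt k$ | $\epsilon^*\asymp r/\sqrt k$ |
| $d=1$ | $r\ge\sqrt k$ | $1-2\epsilon^*=e^{-\Theta(r^2/k)}$ |
| $d\ge\ln k$ | $r\le\sqrt{k/d}$ | $\epsilon^*\asymp r^2d/k$ |

Now fix $\epsilon\in(0,1/2)$, let $k$ be large, and let $d\le\beta k$. Since $\Phi$ lies between $\min(a,a^2)$ and $a+a^2$ for $a=r\sqrt{d/k}$, the least radius that excludes all blind models of error at most $\epsilon$ is $\Theta(\sqrt{k/d})$. The constants here depend on $\epsilon$.

## 4. Lower Bound Results

Both results in this section assume $1\le d,r\le\beta k$, and we may take $\beta=10^{-6}$.

### 4.1. Blindness by Guessing

Suppose a model is correct on a set of points whose labels survive any $r$ flips, and guesses at random elsewhere. Such a model is $r$-blind. We combine majorities, parities and a linear code to obtain correlation immune targets with many such points.

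**Proposition 4.1.** $\gamma^*\ge\exp(-O(r\sqrt{d/k}+r^2/k))$.

### 4.2. Blindness by Cancellation

For $r=d=1$, guessing gives error $O(1/\sqrt k)$, far above the true threshold $\ln k/k$. To do better, we let both target and model equal the tribes function (Ben-Or & Linial, 1985) on most inputs. Flips reduce the accuracy there.

On a small separate region, the target is a square wave in a counting statistic. We choose the model on this region so that each flip restores exactly the accuracy lost elsewhere. It is assembled from local eigenfunctions of a random walk, which lets one choice cancel all flips of size at most $r$.

**Proposition 4.2.** *If $r^2(d+\ln k)/k$ is below a sufficiently small absolute constant, then $\gamma^*\ge1-O(r^2(d+\ln k)/k)$.*

## 5. Discussion & Conclusion

The weak learning guarantee for parity does not extend to correlation immune targets in general. When $d=o(k)$, a model whose error tends to zero can give every feature a population RFEST score of zero. Flipping about $\sqrt{k/d}$ features together restores a guarantee at any fixed error rate below one half, and no radius of smaller order does so.

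Our lower bounds concern worst-case models, and we do not claim that an SVM will produce them. They cover population scores determined by the joint law of the label and a perturbed prediction. They do not cover, for example, scores that compare two predictions with each other. The sample bound in Theorem 3.2 is exponential in $r$, and we have not shown that it is optimal. The trade-off between radius and sample size, and the extension to other input distributions, remain open.

## References

Anonymous. Recursive feature elimination by sensitivity testing. Manuscript submitted to ICML, n.d.

Awasthi, P., Feldman, V., and Kanade, V. Learning using local membership queries. *COLT*, 2013.

Ben-Or, M. and Linial, N. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

Blum, A. Learning a function of r relevant variables. *COLT*, 2003.

Bourgain, J. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.*, 131, 2002.

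Breiman, L. Random forests. *Machine Learning*, 45, 2001.

Buhrman, H., Cleve, R., de Wolf, R., and Zalka, C. Bounds for small-error and zero-error quantum algorithms. *FOCS*, 1999.

Chor, B., Goldreich, O., Håstad, J., Friedman, J., Rudich, S., and Smolensky, R. The bit extraction problem or t-resilient functions. *FOCS*, 1985.

Diakonikolas, I., Jaiswal, R., Servedio, R. A., Tan, L.-Y., and Wan, A. On the distribution of the Fourier spectrum of halfspaces. arXiv:1202.6680, 2012.

Eldan, R., Kindler, G., Lifshitz, N., and Minzer, D. Isoperimetric inequalities made simpler. arXiv:2204.06686, 2022.

Fisher, A., Rudin, C., and Dominici, F. All models are wrong, but many are useful. *JMLR*, 20, 2019.

Gregorutti, B., Michel, B., and Saint-Pierre, P. Grouped variable importance with random forests and application to multiple functional data analysis. *Comput. Statist. Data Anal.*, 90, 2015.

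Hooker, G., Mentch, L., and Zhou, S. Unrestricted permutation forces extrapolation. *Statistics and Computing*, 31, 2021.

Kahn, J., Kalai, G., and Linial, N. The influence of variables on Boolean functions. *FOCS*, 1988.

Karakulev, A. and Singh, P. When does learning to predict imply learning to explain? arXiv:2612.43029, 2027.

Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

Nadimpalli, S. and Patel, S. Optimal non-adaptive tolerant junta testing via local estimators. *STOC*, 2024.

Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

# Supplementary Material

Besides Hoeffding's inequality and standard binomial estimates, we use two published results.

* **Bonami's lemma** (O'Donnell, 2014, Chapter 9). A polynomial $a$ of degree at most $D$ in independent uniform signs satisfies $Ea^4\le9^D(Ea^2)^2$.
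* **Approximation of OR** (Buhrman et al., 1999). For $2^{-k}\le\eta\le1/3$, some real polynomial of degree $O(\sqrt{k\ln(1/\eta)})$ is within $\eta$ of OR everywhere on $\{0,1\}^k$.

## S.1. The Upper Bound and Theorem 3.2

Let $J$ be the set of relevant features of $f\in\mathcal F(k,d)$. A *filter* is a function $p$ from subsets of $J$ to $[-1,1]$ that has $p(\emptyset)=1$ and degree at most $r$ in the indicators $1[i\in S]$. Write $\|p\|_f^2=\sum_Sp(S)^2\hat f(S)^2$.

**Lemma S.1.** *For every filter $p$ and every model of advantage $\gamma$, some $T\subseteq J$ with $|T|\le r$ satisfies*

$$|R(T)|\ge\frac{\gamma-\|p\|_f}{2(k+1)^{r/2}}.$$

*Proof.* Expand $p(S)=\sum_Ta_T(-1)^{|S\cap T|}$ over the at most $(k+1)^r$ sets $T\subseteq J$ with $|T|\le r$. Evaluating at $\emptyset$ gives $\sum a_T=1$. Parseval's identity gives $\sum a_T^2\le1$, so $\sum|a_T|\le(k+1)^{r/2}$. Since $\Gamma(T)=\sum_S\hat f(S)\hat M(S)(-1)^{|S\cap T|}$, Cauchy–Schwarz yields

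$$2\sum_Ta_TR(T)=\gamma-\sum_Sp(S)\hat f(S)\hat M(S)\ge\gamma-\|p\|_f.\qquad\square$$

**Lemma S.2.** *For each nonempty $H\subseteq J$, some filter satisfies $1-p(S)^2\ge\frac18\min(1,r^2|S\cap H|/|H|)$ for all $S$.*

*Proof.* Define $\phi\in[0,\pi/2]$ by $\sin^2\phi=|S\cap H|/|H|$, and take the Fejér kernel

$$p(S)=\Big(\frac{\sin((r+1)\phi)}{(r+1)\sin\phi}\Big)^2=\frac1{(r+1)^2}\sum_{a,b=0}^r\cos(2(a-b)\phi).$$

This lies in $[0,1]$ and has degree $r$ in $\cos2\phi=1-2|S\cap H|/|H|$, so it is a filter.

The quantity $1-p$ is twice the mean of $\sin^2((a-b)\phi)$, and the mean of $(a-b)^2$ is at least $r^2/6$. If $r\phi\le\pi/2$, it follows that $1-p\ge4r^2\phi^2/(3\pi^2)\ge r^2\sin^2\phi/8$. Otherwise $r\ge2$ and $(r+1)\sin\phi\ge r\sin(\pi/(2r))\ge\sqrt2$, so $p\le1/2$. Finally, $1-p^2\ge1-p$. □

Define $Z_\nu=\sum_S\hat f(S)^2\min(1,\nu|S|)$. Taking $H=J$ gives a filter with

$$1-\|p\|_f^2\ge\tfrac18 Z_{r^2/k}.\tag{1}$$

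The next two lemmas will bound this quantity from below.

**Lemma S.3.** *Let $g$ be Boolean, $b_j=\hat g(\{j\})$, and $0<\eta\le1/2$. Then $NS_\eta(g)\ge\sqrt\eta B/6$, where $B=\sum_j\min(b_j^2,\sqrt\eta|b_j|)$.*

*Proof.* Set $\theta_j=\operatorname{sgn}(b_j)\min(1,|b_j|/\sqrt\eta)$. Then $\eta\sum\theta_j^2\le B\le1$ and $\eta\sum\theta_jb_j=\sqrt\eta B$.

The function $h_T(x)=\sin(\sum_{j\in T}\theta_jx_j)$ changes sign when $T$ is flipped. Hence

$$E[gh_T]=\tfrac12E[(g(x)-g(x^T))h_T(x)]\le\Pr[g(x)\ne g(x^T)].$$

Averaging over $T$ gives $NS_\eta(g)\ge E[gh]$, where

$$h=\operatorname{Im}\prod_j(u_j+\mathrm iv_jx_j),\qquad u_j=1-\eta(1-\cos\theta_j),\quad v_j=\eta\sin\theta_j.$$

Each $u_j$ lies in $[0,1]$, and $\prod u_j\ge1-\eta\sum\theta_j^2/2\ge1/2$. The linear part of $h$ therefore contributes at least $\frac12\sin(1)\sqrt\eta B\ge0.42\sqrt\eta B$ to $E[gh]$.

All other terms of $h$ have degree at least three. Since $\sum v_j^2\le\eta B$, their total squared norm is at most $\sum_{l\ge3}(\eta B)^l/l!\le(\eta B)^3/4$. They contribute at most $\sqrt\eta B/4$ in absolute value, and $0.42-0.25>1/6$. □

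**Lemma S.4.** *Let $f$ be any Boolean function, $d$ a positive integer, $0<\nu\le1$, $D\ge1$ and $\tau>0$. Let $H$ be the set of features $i$ with $\sum_{S\ni i,\,|S|\le D}\hat f(S)^2>\tau$. Then $|H|\le D/\tau$, and*

$$\sum_{|S\setminus H|\ge d}\hat f(S)^2\lesssim\frac{Z_\nu+3^D\sqrt\tau}{\sqrt{\nu d}}+\frac{Z_\nu}{\min(1,\nu D)}.$$

*Proof.* The sums that define $H$ total at most $D$ over all $i$, which bounds $|H|$.

Sets with $|S|>D$ or $|S|>1/(4\nu)$ have weight at most $5Z_\nu/\min(1,\nu D)$. Each remaining set on the left belongs to

$$\mathcal S_\ell=\{S:|S|\le D,\ \ell\le|S\setminus H|<2\ell\}$$

for some $\ell\in\{d,2d,4d,\dots\}$ with $\ell\le1/(4\nu)$. Fix such an $\ell$, let $W_\ell$ be the weight of $\mathcal S_\ell$, and put $\eta=2\ell\nu\le1/2$.

Form $U$ by including each feature outside $H$ independently with probability $1/(2\ell)$. Give the features outside $U$ uniform values $z$, and call the restricted function $g$. For $i\in U$, its linear coefficient is

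$$b_i=\sum_{S\cap U=\{i\}}\hat f(S)\prod_{j\in S\setminus\{i\}}z_j.$$

Let $a_i$ be the part of this sum with $S\in\mathcal S_\ell$. By orthogonality,

$$E\sum_ia_ib_i=E\sum_ia_i^2=\sum_{S\in\mathcal S_\ell}\hat f(S)^2\Pr[|S\cap U|=1]\ge\frac{W_\ell}{2e}.$$

Since $i\notin H$, we have $E_za_i^2\le\tau$. Bonami's lemma then gives $E\sum_ia_i^4\le9^D\tau$.

All real $a,b$ satisfy

$$\min(b^2,\sqrt\eta|b|)\ge ab-a^2/4-a^2|b|/\sqrt\eta.$$

Indeed, if $|a|\le\sqrt\eta$, then $ab-a^2/4$ is at most both terms of the minimum. Otherwise the right side is nonpositive. We sum this inequality over $i$ and apply Cauchy–Schwarz to the last term, using $\sum b_i^2\le1$. Lemma S.3 gives

$$6\,E[NS_\eta(g)]\ge\frac{3\sqrt\eta\,W_\ell}{8e}-3^D\sqrt\tau.$$

Restricting and then adding noise flips each feature outside $H$ independently with probability $\nu$. Thus

$$E[NS_\eta(g)]=\tfrac12\sum_S\hat f(S)^2\big(1-(1-2\nu)^{|S\setminus H|}\big)\le Z_\nu.$$

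Hence $W_\ell\lesssim(Z_\nu+3^D\sqrt\tau)/\sqrt{\nu\ell}$. Summing the geometric series over $\ell$ finishes the proof. □

*Remark.* Suppose $NS_\nu(f)\le\epsilon\sqrt\nu$ with $\nu\le1/2$, so that $Z_\nu\lesssim\epsilon\sqrt\nu$. Taking $d=1$, $D=\nu^{-1/2}$ and $\tau=\epsilon^2\nu9^{-D}$ shows that $f$ is $O(\epsilon)$-close to a function of $2^{O(1/\sqrt\nu)}/\epsilon^2$ features. The usual noise sensitivity form of Bourgain's theorem has exponent $O(1/\nu)$ (see Diakonikolas et al., 2012, Theorem 2). The smaller exponent is what locates the transition at $r=\sqrt k/\ln k$ in Table 1.

**Lemma S.5.** *For $d,r\le\beta k$, every $f\in\mathcal F(k,d)$ has a filter with $\|p\|_f\le e^{-c\Phi}$.*

*Proof.* Put $\nu=r^2/k$, and note that $Z_\nu\ge\min(1,\nu d)$.

*Case 1: $\nu d\ge1$.* We take the best of three filters. The filter in (1) has $\|p\|_f^2\le7/8$. With $T_r$ the Chebyshev polynomial, the second is

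$$p(S)=T_r\Big(\frac{k+d-2|S|}{k-d}\Big)\Big/T_r\Big(\frac{k+d}{k-d}\Big).$$

It is bounded by 1, and for $|S|\ge d$ its absolute value is at most $2\big(\frac{\sqrt k-\sqrt d}{\sqrt k+\sqrt d}\big)^r\le2e^{-2r\sqrt{d/k}}$.

The third is available once $r^2/k$ exceeds a constant. It is $(1-Q)/(1-Q(0))$, where $Q$ is a degree-$r$ approximation of OR with error $e^{-\Omega(r^2/k)}$. The best of the three has $\ln(1/\|p\|_f)\gtrsim r\sqrt{d/k}+r^2/k\ge\Phi$.

*Case 2: $\nu d<1$.* It suffices to obtain $1-\|p\|_f^2\gtrsim\Phi$. Put $D=(\ln k)/10$. If $d\ge D$, or if $k$ is bounded by an absolute constant, then $Z_\nu\ge\nu d\gtrsim\Phi$ and (1) applies.

So assume that $k$ is large and $d<D$. Then

$$\Phi\lesssim\Psi(\nu):=\min(\sqrt{\nu d},\,\nu\ln k).$$

Take $H$ from Lemma S.4 with $\tau=k^{-1/2}$, so that $H\subseteq J$ and $|H|\le k/\ln k$. If the sets meeting $H$ have weight at least $1/2$, Lemma S.2 gives $1-\|p\|_f^2\ge\min(1,\nu\ln k)/16\ge\Psi(\nu)/16$.

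Otherwise the sets with $|S\setminus H|\ge d$ have weight at least $1/2$. Apply Lemma S.4 at the rate $\nu'=\max(\nu,(\ln k)^{-2})$, which satisfies $\nu'd\le1$. The term $3^D\sqrt\tau/\sqrt{\nu'd}$ is at most $k^{-0.14}\ln k$, which tends to zero. Hence $Z_{\nu'}\gtrsim\Psi(\nu')$.

If $\nu'>\nu$, then $\Psi(\nu')=\nu'\ln k$, and so $Z_\nu\ge(\nu/\nu')Z_{\nu'}\gtrsim\nu\ln k$. In either event $Z_\nu\gtrsim\Psi(\nu)$, and (1) applies. □

Lemmas S.1 and S.5 prove the upper bound in Theorem 3.1.

*Proof of Theorem 3.2.* Let $\xi=\zeta/(10r(k+1)^{r/2})$. The same two lemmas give $T\subseteq J$ with $|T|\le r$ and $|R(T)|\ge5r\xi$. Removing its elements one at a time shows that some relevant feature has population score at least $5\xi$. Irrelevant features have population score zero.

By Hoeffding's inequality, $\ln(2(n+1)^r/\delta)/(2\xi^2)$ examples estimate all the accuracies within $\xi$, with probability at least $1-\delta$. That relevant feature then scores at least $3\xi$, while every irrelevant feature scores at most $2\xi$. □

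## S.2. Proof of Proposition 4.1

Both constructions use two preliminary observations.

**Real-valued models suffice.** Suppose $f$ is a target on $k$ features and $m:\{-1,1\}^k\to[-1,1]$ satisfies

$$E[f(x^T)m(x)]=E[fm]\quad\text{for all }|T|\le r.\tag{2}$$

These are homogeneous linear equations in $m$ with rational coefficients. Their solution space has an integer basis, so solutions with dyadic rational values are dense in it. After shrinking $m$ slightly, we can therefore approximate it by a dyadic solution $m'$ with values in $[-1,1]$.

Add enough irrelevant features $z$ to choose a Boolean $M$ with $E_zM(x,z)=m'(x)$. This model is exactly $r$-blind, and its advantage is arbitrarily close to $E[fm]$. It is thus enough to satisfy (2). (For any given $n\ge k$, simply rounding $m$ gives $|R(T)|\le2^{k-n}$ for all $|T|\le r$.)

**A code.** The Hamming ball $B_\ell$ of radius $\ell/25$ about $0\in\mathbb F_2^\ell$ has at most $2^{\ell/4}$ points, by the entropy bound. Let $\mathcal C_\ell$ be a maximal linear code with no nonzero word in $B_\ell$. Maximality gives $\mathcal C_\ell+B_\ell=\mathbb F_2^\ell$, so $\dim\mathcal C_\ell\ge3\ell/4$. This is the Gilbert–Varshamov argument. Using codes to obtain correlation immunity is standard (Chor et al., 1985).

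*Proof of Proposition 4.1.* Suppose $f$ is constant on the radius-$r$ ball around each point of a set $A$. Then $m=f1_A$ satisfies (2), with advantage $\Pr[A]$.

First let $r\sqrt{d/k}$ be below a small constant. Let $q$ be the largest odd integer at most $k/d$, and let $s$ be a sum of $q$ parities on disjoint sets of $d$ features. Take $f=\operatorname{sgn}s\in\mathcal F(k,d)$ and $A=\{|s|>2r\}$. Then $\Pr[A]=1-O(r\sqrt{d/k})$, as required.

Now let $r\sqrt{d/k}\gtrsim1$. Put $a=\lceil\sqrt{dk}/r\rceil$ and $\ell=\lceil25d/a\rceil$. Our choice of $\beta$ ensures $a\ell\le k$ and $ra\le k/300$. Let $q$ be the largest odd integer at most $k/(a\ell)$, and put $\rho=25r/\ell$. Then $q\ge k/(3a\ell)$ and $\rho\le q/4$.

The set $B_\ell+\mathcal C_\ell^\perp$ has at most $\lfloor2^{\ell/2}\rfloor\le2^{\ell-1}$ points. Extend it to a union of exactly half the cosets of $\mathcal C_\ell^\perp$, and let $h$ be $1$ on this union and $-1$ elsewhere. The Fourier support of $h$ lies in $\mathcal C_\ell\setminus\{0\}$.

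Let each of $s_1,\dots,s_\ell$ be a sum of $q$ parities of $a$ features, with all feature sets disjoint. Define

$$f=h(1[s_1<0],\dots,1[s_\ell<0]).$$

Every Fourier term of $\operatorname{sgn}s_i$ has degree at least $a$. Every term of $f$ therefore has degree greater than $a\ell/25\ge d$, and $f\in\mathcal F(k,d)$.

Let $A$ be the event that all $s_i>2\rho$. Starting in $A$, making one sum negative takes more than $\rho$ flips. Thus $r$ flips keep the argument of $h$ in $B_\ell$, where $h=1$. Since $\rho\le q/4$, the binomial tail satisfies $\Pr[s_i>2\rho]\ge\exp(-O(1+\rho^2/q))$. Consequently

$$\ln(1/\Pr[A])\lesssim\ell+\frac{ar^2}k\lesssim r\sqrt{\frac dk}+\frac{r^2}k.\qquad\square$$

## S.3. Proof of Proposition 4.2

We first carry out the cancellation on blocks of bits. Inner products are expectations under the uniform distribution.

**Lemma S.6.** *Let $w$ be a sufficiently large even integer, $q=2^w$, $N=\lfloor q\ln2\rfloor$, and $1\le r\le\sqrt N/2$. On $(\mathbb F_2^w)^N$ there are $\pm1$-valued functions $g,h$ and a real function $\psi$ such that $|Eg|\lesssim1/N$, $\max|\psi|\lesssim r^2/N$, and*

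$$E[g(x+v)g(x)]+E[h(x+v)\psi(x)]=1+\langle h,\psi\rangle\tag{3}$$

*whenever $v$ has at most $r$ nonzero blocks.*

*Proof.* **Step 1: shifts act as polynomials.** Let $E_i$ average over block $i$. Put $L_i=I-E_i$ and $L=\sum_iL_i$. The $L_i$ are commuting orthogonal projections, so $L$ is self-adjoint with eigenvalues $0,\dots,N$.

Let $y:\mathbb F_2^w\to\{0,1\}$ be either the indicator of zero or the inner product, modulo 2, of the two halves of the block. In both cases, the law of $(y(x_i),y(x_i+v_i))$ is the same for all $v_i\ne0$. To see this, note that the marginals are fixed. In the first case the two values are never both 1. In the second, their sum modulo 2 is a nonconstant affine function, so they differ with probability $1/2$.

Fix either choice of $y$, and let $F,G$ be functions of the integer $\sum_iy(x_i)$. Then $E[F(x+v)G(x)]$ depends only on the number $u$ of nonzero blocks of $v$. It therefore equals its average over all such $v$. The corresponding averaging operator is

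$$\binom Nu^{-1}\sum_{|U|=u}\ \prod_{i\in U}\Big(I-\frac q{q-1}L_i\Big).$$

A symmetric multilinear polynomial in commuting projections is a polynomial, of no greater degree, in their sum. Hence

$$E[F(x+v)G(x)]=\langle K_u(L)F,G\rangle,\qquad\deg K_u\le u,\quad K_u(0)=1,\tag{4}$$

with the same (Krawtchouk) polynomial $K_u$ for both choices of $y$.

**Step 2: the main function.** Let $g=-1$ if some block is zero, and $g=1$ otherwise. Then $Eg=2(1-1/q)^N-1=O(1/N)$. Let $\mu_\lambda$ be the squared norm of the projection of $g$ onto the $\lambda$-eigenspace of $L$, so that $\sum_\lambda\mu_\lambda=1$. In the formula $g=2\prod_i1[x_i\ne0]-1$, each factor has mean at most 1 and variance at most $1/q$. Therefore

$$\mu_\lambda\le4\binom N\lambda q^{-\lambda}\le\frac4{\lambda!}\qquad(\lambda\ge1).\tag{5}$$

**Step 3: the square wave.** From now on $y$ is the inner product and $s=\sum_iy(x_i)$. This count is binomial with success probability $\theta=\frac12-\frac1{2\sqrt q}$. On functions of $s$,

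$$LF(s)=b_s^+\big(F(s)-F(s+1)\big)+b_s^-\big(F(s)-F(s-1)\big),$$

where $b_s^+=(N-s)\theta$ and $b_s^-=s(1-\theta)$. Throughout the range $|s-N/2|\le2\sqrt N$, we have $b_s^\pm=\frac N4(1+O(N^{-1/2}))$, and each value of $s$ has probability $\asymp N^{-1/2}$.

Call each multiple $a$ of $2r$ with $|a-N/2|\le\sqrt N$ a *cut*. There are $\asymp\sqrt N/r$ cuts. Let $h(s)\in\{-1,1\}$ change sign between $a$ and $a+1$ for every cut $a$, and nowhere else. Then $Lh$ is supported on these pairs, and $h\,Lh\asymp N$ on them. It follows that

$$\Lambda:=\langle Lh,h\rangle\asymp N/r.\tag{6}$$

**Step 4: local eigenfunctions.** The windows $\{a-r+1,\dots,a+r\}$ around the cuts are disjoint. For $1\le\lambda\le N$, define $\phi_\lambda(s)$ to be zero outside the windows. Within each window, let it equal $h$ at $a$ and $a+1$, and extend it outward by imposing $L\phi_\lambda=\lambda\phi_\lambda$ at all interior points.

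To bound this function, write $\Delta_s=\phi_\lambda(s+1)-\phi_\lambda(s)$. The recurrence is

$$b_s^+\Delta_s=b_s^-\Delta_{s-1}-\lambda\phi_\lambda(s).$$

Let $D_j=\max(|\Delta_a|,\dots,|\Delta_{a+j}|)$, so that $D_0=2$. For $j\le r-2$ we have $|\phi_\lambda(a+j+1)|\le1+jD_j\le rD_j$, and hence

$$D_{j+1}\le\big(1+O(N^{-1/2})+O(\lambda r/N)\big)D_j.$$

There are fewer than $r$ steps and $r^2\le N$, so every $D_j$ is at most $e^{O(\lambda)}$. The left half of the window is handled in the same way, with $b^+$ and $b^-$ exchanged. Thus

$$\max|\phi_\lambda|\le re^{O(\lambda)}.\tag{7}$$

By induction, $L^j\phi_\lambda=\lambda^j\phi_\lambda$ at all window points whose distance from both endpoints is at least $j$. For $j\le r-1$, these points include the support of $Lh$, where also $\phi_\lambda=h$. For $u\le r$, write $K_u(t)=1+tQ_u(t)$ with $\deg Q_u\le r-1$. Then

$$\langle K_u(L)h,\phi_\lambda\rangle=\langle h,\phi_\lambda\rangle+\langle Lh,Q_u(L)\phi_\lambda\rangle=\langle h,\phi_\lambda\rangle+\Lambda Q_u(\lambda).\tag{8}$$

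**Step 5: cancellation.** Define

$$\psi=-\frac1\Lambda\sum_{\lambda=1}^N\lambda\mu_\lambda\phi_\lambda.$$

By (5), (6) and (7), $\max|\psi|\lesssim(r^2/N)\sum_\lambda\lambda e^{O(\lambda)}/\lambda!\lesssim r^2/N$. By (8),

$$\langle K_u(L)h,\psi\rangle=\langle h,\psi\rangle-\sum_\lambda\mu_\lambda(K_u(\lambda)-1)=\langle h,\psi\rangle+1-\langle K_u(L)g,g\rangle.$$

Applying (4) to each pair of functions gives (3). □

*Proof of Proposition 4.2.* Choose the largest even $w$ such that $N=\lfloor2^w\ln2\rfloor$ satisfies $2N(25d+2w)\le k$. Then $w=O(\ln k)$, and maximality gives $N\gtrsim k/(d+\ln k)$. By hypothesis, $r^2/N$ is as small a constant as we wish, so Lemma S.6 applies. Fix $\sigma\asymp r^2/N$ that bounds both $|Eg|$ and $\max|\psi|$.

**Selecting a region.** Choose the integer $j$ with $2\sigma\le2^{-j}<4\sigma$. Add $j$ groups of independent signs, each of size the largest odd integer at most $N/j$. Let $z_1,\dots,z_j$ be their sums. Then

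$$\Pr[z_i>2r]=\Pr[z_i<-2r]=\tfrac12(1-\kappa),\qquad\kappa=O(r\sqrt{j/N}).$$

Since $j\kappa=O(\sqrt\sigma\ln^{3/2}(1/\sigma))$ is small, we have $(1+\kappa)^j\le2$ and $(1-\kappa)^j\ge1/2$.

Set $f=g$ if any of $z_3,\dots,z_j$ is negative, and $f=h$ if all of $z_1,\dots,z_j$ are positive. These two regions contribute at most $\sigma+2^{-j}$ in absolute value to $Ef$. The remaining region has probability $3\cdot2^{-j}$, and the domain has an even number of points. We can therefore assign signs on that region so that $Ef=0$ exactly.

**The model.** Let $A_0$ be the event that $z_i<-2r$ for some $i\ge3$, and let $A_1$ be the event that all $z_i>2r$. These events are disjoint, with $\Pr[A_0]\ge1-32\sigma$ and $\Pr[A_1]\ge\sigma$. Thus

$$m=g\,1_{A_0}+\frac{\Pr[A_0]}{\Pr[A_1]}\,\psi\,1_{A_1}$$

takes values in $[-1,1]$.

Count each added sign as a one-bit block, and consider any shift of at most $r$ blocks. It keeps $A_0$ inside the region where $f=g$, and $A_1$ inside the region where $f=h$. By (3), the correlation of $m$ with the shifted target is

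$$\Pr[A_0]\big(1+\langle h,\psi\rangle\big)\ge1-33\sigma,$$

and this value does not depend on the shift.

**Correlation immunity.** Put $\ell=25d+2w$. Give each of the at most $2N$ blocks its own $\ell$ features, which uses at most $k$ features in total. Compute the bits of a block as the inner products over $\mathbb F_2$ of its features with linearly independent words of $\mathcal C_\ell$. This is possible because $\dim\mathcal C_\ell\ge w$.

The blocks remain independent and uniform. Flipping a fixed set of at most $r$ features applies a fixed shift to at most $r$ blocks, so (2) holds. Every nonconstant character of the blocks becomes a parity of more than $\ell/25\ge d$ features. Since $Ef=0$, the resulting target belongs to $\mathcal F(k,d)$. Finally, $\sigma\lesssim r^2(d+\ln k)/k$. □

*Proof of the lower bound in Theorem 3.1.* Let $\Phi_1=r^2(d+\ln k)/k$ and $\Phi_2=r\sqrt{d/k}+r^2/k$. Proposition 4.1 gives $\ln(1/\gamma^*)\lesssim\Phi_2$. If $\Phi_1$ is below a small constant, Proposition 4.2 also gives $\ln(1/\gamma^*)\lesssim\Phi_1$. Otherwise $\Phi_2\le\sqrt{\Phi_1}+\Phi_1\lesssim\Phi_1$. In both cases $\ln(1/\gamma^*)\lesssim\min(\Phi_1,\Phi_2)=\Phi$. □
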